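# Newton Method with Periodic Hessian Evaluation: Global Convergence and Near-Optimal Deterministic Complexity under Schatten–Hölder Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method with one Hessian evaluation every $p$ iterations is studied for nonconvex problems. A deterministic descent algorithm is defined that corrects the stored Hessian by gradient differences on several time scales. For every twice continuously differentiable function, its limit points are stationary. If the Hessian at a limit point is positive definite, the algorithm eventually reduces to the pure Shamanskii iteration.

Suppose that the function is bounded below and that its Hessian is globally Hölder continuous, with exponent $\nu\in(0,1]$, in the Schatten $q$-norm. Then, for small $\epsilon$, gradient norm at most $\epsilon$ is reached within $O(\varphi(p)\epsilon^{-(2+\nu)/(1+\nu)})$ iterations and function and gradient evaluations. The factor $\varphi(p)$ is $p^{(\nu-1/q)/(2+\nu)}$ if $\nu q>1$, is $1$ if $\nu q<1$, and is $\log_2^4(2p)$ if $\nu q=1$. The algorithm does not use $\nu$, $q$, or the Hölder constant. For Hessians that are Lipschitz in the Frobenius norm, the best known factor $p^{1/3}$ is thus reduced to $p^{1/6}$. When a Hessian is charged as $p$ gradients, a lower bound shows that no deterministic method has a better order in high dimension, apart from the logarithmic factor at $\nu q=1$.

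**Key Words.** Unconstrained optimization, Shamanskii method, lazy Hessians, global and superlinear convergence, evaluation complexity.

## 1. Introduction

Let $f:R^n\to R$ have a continuous gradient $g$ and a continuous Hessian $H$. The problem of interest is

$$\min_{x\in R^n} f(x).\tag{1}$$

When second derivatives are expensive, one can fix an integer $p\ge1$ and use the Shamanskii iteration (Refs. 1–2),

$$x_{k+1}=x_k-H(x_{\bar k})^{-1}g(x_k),\qquad \bar k=p\lfloor k/p\rfloor .\tag{2}$$

Lampariello and Sciandrone (Ref. 3) globalized (2) by a line search with a cubic acceptance rule. They proved that, if the iterates are bounded, all limit points are stationary, and that convergence to a strong local minimizer is superlinear. Their results do not bound the work lost by reusing the Hessian.

Such bounds are now known for a Hessian that is Lipschitz continuous in the spectral norm. For $p=1$, a point with $\|g(x)\|\le\epsilon$ can be found in $O(\epsilon^{-3/2})$ iterations (Ref. 4). Doikov, Chayti, and Jaggi (Ref. 5) showed that a period $p$ costs at most a factor $p^{1/2}$. The factor was lowered to $p^{1/3}$, up to logarithms by Adil et al. (Ref. 6) and without them by Chen et al. (Ref. 7), using parameters tuned to the problem constants. By the lower bound of Wu et al. (Ref. 8), $p^{1/3}$ is optimal for this class, even for randomized methods. Reuse of generalized Hessians, with an $O(\epsilon^{-2})$ bound and superlinear convergence under suitable assumptions, is studied in Ref. 9. The convex case is treated in Ref. 10.

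The spectral norm does not record in how many directions the Hessian changes. We show that this information, together with the Hölder exponent, determines the price of periodic evaluation. Let $\|A\|_q$, $1\le q\le\infty$, be the $\ell_q$-norm of the singular values of $A$. Thus, $\|A\|_2$ is the Frobenius norm and $\|A\|=\|A\|_\infty$ is the spectral norm. Vector norms are Euclidean. For the complexity results, we assume that

$$\|H(x)-H(y)\|_q\le L\|x-y\|^\nu\ \text{ for all }x,y,\qquad f(x_0)-\inf f\le\Delta,\tag{3}$$

with $\nu\in(0,1]$. We put $b=\nu-1/q$ and

$$Q=\frac{\Delta L^{1/(1+\nu)}}{\epsilon^{(2+\nu)/(1+\nu)}},\qquad 
\varphi(p)=\begin{cases}p^{b/(2+\nu)},& b>0,\\ \log_2^4(2p),& b=0,\\ 1,& b<0.\end{cases}\tag{4}$$

Regularized Newton methods that evaluate the Hessian at every iteration need $O(Q)$ iterations (Ref. 11).

In this paper, we define one algorithm, independent of $\nu,q,L,\Delta,\epsilon$, that retains the convergence conclusions of Ref. 3 without assuming bounded iterates (Section 2). Our main result is that, for small $\epsilon$, it needs $O(\varphi(p)(Q+\Delta\sigma_0^{1/2}\epsilon^{-3/2}))$ iterations and evaluations, where $\sigma_0>0$ is an arbitrary initial parameter (Section 3). This holds for every pair $(\nu,q)$ satisfying (3), with constants independent of $n$. We then prove a lower bound for deterministic methods in high dimension, which matches whenever $\nu q\ne1$ (Section 4). Some cases are listed below.

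| Condition on $H$ | Best earlier factor | $\varphi(p)$ |
|---|---|---|
| Lipschitz, spectral norm | $p^{1/3}$ | $p^{1/3}$ |
| Lipschitz, Frobenius norm | $p^{1/3}$ | $p^{1/6}$ |
| $\nu<1$, spectral norm | none known to us | $p^{\nu/(2+\nu)}$ |
| $\nu q<1$ | none known to us | $1$ |

The best constant $L$ in (3) depends on $q$, but lowering $q$ need not increase it. Let $f$ be a quadratic plus $\sum_i\phi_i((Ax)_i)$, where each $\phi_i''$ is $\nu$-Hölder with constant $L_0$. Then $H(x)-H(y)=A^TDA$, with $D$ diagonal and $|D_{ii}|\le L_0|(A(x-y))_i|^\nu$. Hence, the Hölder condition holds with $q=2/\nu$ and $L=L_0\|A\|^{2+\nu}$. If $A$ has orthonormal rows and $L_0$ is sharp, this is also the best constant for $q=\infty$, while $\varphi(p)$ is replaced by its square root. The algorithm need not know $A$.

Several ingredients have earlier sources. The cubic acceptance rule is that of Ref. 3, and the elementary matrix update is Powell's (Ref. 12). Hessian approximations built from gradient differences are used for nonconvex complexity bounds in Refs. 13–14. The telescoping over nested reference points is modeled on nested variance reduction (Ref. 15) and on chaining in online regression (Ref. 16). The orthogonality argument in Proposition 2.2 is that of the conjugate gradient method.

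## 2. Multilevel Stabilization Algorithm for the Shamanskii Method

In this section, only the continuity of $H$ is used. The Hessian is evaluated for $k\in K_N=\{0,p,2p,\ldots\}$. We denote by $\|A\|_{(i)}$ the sum of the $i$ largest singular values of $A$ (the Ky Fan norm), with $\|A\|_{(0)}=0$ and $\|A\|_{(i)}=\|A\|_1$ for $i\ge n$.

For a unit vector $v$, the Powell correction

$$U(c,v)=cv^T+vc^T-(v^Tc)vv^T$$

is linear in $c$ and satisfies, for every symmetric $A$,

$$U(c,v)v=c,\qquad \|U(c,v)\|_1\le2\|c\|,\qquad A-U(Av,v)=(I-vv^T)A(I-vv^T).\tag{5}$$

We first describe how the stored Hessian is corrected. Let $m=\lceil\log_2p\rceil$ and

$$k(l)=\bar k+2^l\lfloor (k-\bar k)/2^l\rfloor,\qquad l=0,\ldots,m,$$

so that $k(0)=k$ and $k(m)=\bar k$. Then

$$H(x_k)=H(x_{\bar k})+\sum_{l<m}X_l,\qquad X_l=H(x_{k(l)})-H(x_{k(l+1)}).$$

The matrix $X_l$ stays fixed as long as $k(l)$ does, which is for at most $2^l$ iterations. We keep a symmetric estimate $G_l$ of $X_l$, reset it to zero whenever $k(l)$ changes, and use

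$$B_k=H(x_{\bar k})+\sum_{l<m}G_l.\tag{6}$$

Given a difference step $h>0$ and a unit vector $u$, let

$$D_l(u)=[g(x_{k(l)}+hu)-g(x_{k(l)})]/h\quad(l<m),\qquad D_m(u)=H(x_{\bar k})u.$$

When $B_k$ is inaccurate along some direction, we search for a level responsible for the error. The levels are examined from both ends, in the order

$$(l_1,l_2,\ldots,l_m)=(0,\ m-1,\ 1,\ m-2,\ldots).$$

**Hessian Correction Algorithm (Algorithm HC)**

**Data.** A unit vector $v$ and the vector $c=D_0(v)-B_kv\neq0$.

**Step 0.** Set $j=1$.

**Step 1.** Set $l=l_j$ and $c'=D_l(v)-D_{l+1}(v)-G_lv$. If $\|c'\|<\|c\|/(2j^2)$, set $j=j+1$ and repeat Step 1.

**Step 2.** Set $G_l=G_l+U(c',v)$ and $u=c'-(v^Tc')v$. If $u\ne0$, normalize $u$ and set
$$G_l=G_l+U(D_l(u)-D_{l+1}(u)-G_lu,\ u).$$

The final value of $j$ is called the depth of the call. A call of depth $j$ uses at most $2j+2$ new gradients.

**Proposition 2.1.** Algorithm HC terminates with a depth $j\le m$. Let $l=l_j$, and let $E$ and $E^+$ be the values of $X_l-G_l$ before and after the call. Suppose that $\|D_l(w)-D_{l+1}(w)-X_lw\|\le\zeta$ for all unit vectors $w$. Then $\|E^+\|\le\|E\|+4\zeta$, and

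$$\|c\|/(2j^2)+\|E^+\|_{(i-1)}\le\|E\|_{(i)}+5\zeta,\qquad i\ge1.\tag{7}$$

**Proof.** The vectors $c'$ of the $m$ levels add up to $c$, and $\sum_j1/(2j^2)<1$. Hence, Step 2 is reached.

Let $P$ be the orthogonal projector onto $\mathrm{span}\{v,c'\}$. Applying (5) to each update and using $u^Tv=0$, we obtain

$$E^+=(I-P)E(I-P)+R,\qquad\|R\|_1\le4\zeta.$$

This gives the first inequality. Since $Pv=v$ and $Pc'=c'$,

$$\|PEP\|\ge\|PEv\|\ge\|c'\|-\zeta.$$

With the orthogonal matrix $Z=I-2P$, we have

$$PEP+(I-P)E(I-P)=(E+ZEZ)/2.$$

The nonzero singular values of the left-hand side are those of its two terms taken together. Therefore,

$$\|PEP\|+\|(I-P)E(I-P)\|_{(i-1)}\le\|E\|_{(i)},$$

and (7) follows. □

We now turn to the computation of the step. Let $\eta$ be the least gradient norm among the iterates so far, and let $r>0$ be the current radius. A step $d$ is *acceptable* at $x$ if

$$f(x+d)\le f(x)-\sigma_0\|d\|^3/4\tag{8}$$

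and at least one of the following conditions holds:

$$f(x+d)\le f(x)-\eta\max\{r,\|d\|\}/40,\tag{9}$$

$$\|g(x+d)\|\le\eta/2.\tag{10}$$

While the current point is unchanged, a matrix $Y$ stores the part of its Hessian that has been measured, and $\Pi$ is the orthogonal projector onto the remaining directions. To *explore* a unit vector $v=\Pi v$ means to set

$$Y=Y+U(\Pi D_0(v),v),\quad\text{and then}\quad\Pi=\Pi-vv^T.$$

**Multilevel Stabilization Algorithm (Algorithm MS)**

**Data.** $x_0\in R^n$, an integer $p\ge1$, $\sigma_0>0$.

**Step 0.** Set $k=0$, $t=1$, $\sigma=\sigma_0$, $\eta=+\infty$.

**Step 1.** If $g(x_k)=0$, stop. Set
$$\eta=\min\{\eta,\|g(x_k)\|\},\quad r=\sqrt{\eta/(10\sigma)},\quad\lambda=\sigma r,\quad h=2^{-k}r/p.$$
If $k\in K_N$, compute $H(x_k)$ and set $t=1$, $J=\emptyset$, $Y=H(x_k)$, $\Pi=0$. If $k\notin K_N$ and $t=1$, set $J=\emptyset$, $Y=0$, $\Pi=I$. Set $G_l=0$ for each $l<m$ with $k(l)=k$, and form $B_k$ by (6).

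**Step 2.** If $t=1$, $H(x_{\bar k})$ is positive definite, and $d=-H(x_{\bar k})^{-1}g(x_k)$ is acceptable, go to Step 7.

**Step 3.** Set $\tau_t=\lambda t^2$ and $M_t=Y+\Pi(B_k+\tau_tI)\Pi+\lambda I$. Compute a global minimizer $d_t$ of
$$\psi_t(d)=g(x_k)^Td+d^TM_td/2\quad\text{subject to }\|d\|\le r.$$
If $d_t$ is acceptable, set $d=d_t$ and go to Step 7.

**Step 4.** If $\Pi d_t=0$, add $t$ to $J$ and go to Step 5. Otherwise, set $v=\Pi d_t/\|\Pi d_t\|$ and $c=D_0(v)-B_kv$. Explore $v$; then, if $\Pi c\ne0$, explore $\Pi c/\|\Pi c\|$. If $\|c\|\le\tau_t/2$, add $t$ to $J$; otherwise, call Algorithm HC.

**Step 5.** If $|J|<t/2$, set $x_{k+1}=x_k$, $t=t+1$, $k=k+1$, and go to Step 1.

**Step 6.** Set $d=|J|^{-1}\sum_{i\in J}d_i$. If $d$ is not acceptable, set $d=0$ and $\sigma=2\sigma$.

**Step 7.** Set $x_{k+1}=x_k+d$, $t=1$, $k=k+1$, and go to Step 1.

A *cycle* is a maximal run of consecutive iterations with $t=1,2,\ldots$. All its iterations use the same point and the same $\eta,\sigma,r,\lambda$. A cycle is *successful* if it ends with an acceptable step, and it *fails* if it ends by doubling $\sigma$. Otherwise, it is *interrupted* by a Hessian evaluation. Each iteration in $K_N$ is by itself an uninterrupted cycle.

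Note that $\lambda r=\eta/10$. Consequently, a step with $\|d\|\le r$ is acceptable whenever it reduces $f$ by at least

$$\lambda r^2/4=\sigma r^3/4=\eta r/40.\tag{11}$$

The next result shows that failures are not caused by errors in $B_k$.

**Proposition 2.2.** Consider a cycle at $x$, and let $\xi_1,\xi_2,\ldots$ be the errors $D_0(v)-H(x)v$ along the vectors explored in it. The cycle does not fail if

$$\max_{\|d\|\le r}\|H(x+d)-H(x)\|+2\sum_i\|\xi_i\|\le\lambda/2.\tag{12}$$

**Proof.** Suppose that (12) holds and that the cycle fails after $T$ iterations. Write $g=g(x)$ and $H=H(x)$.

We first absorb the difference errors into one matrix. Initially, $Y+\Pi H\Pi=H$. By (5), each exploration adds $U(\Pi\xi_i,v)$ to this matrix. Its final value $\hat H$ therefore satisfies $\|\hat H-H\|\le2\sum_i\|\xi_i\|$.

At any moment of the cycle, $\Pi Y\Pi=0$. Moreover, $\hat H-Y$ is the sum of the later corrections of $Y$ and of the final matrix $\Pi H\Pi$. Each of these terms is unchanged by multiplication on either side by the current $\Pi$. If $v$ is about to be explored, all of them annihilate $v$, except its own correction. Hence,

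$$\hat H=Y+\Pi\hat H\Pi,\qquad \Pi\hat Hv=\Pi D_0(v).\tag{13}$$

Put $A=\hat H+\lambda I$ and $\psi(d)=g^Td+d^TAd/2$. By (12) and the Taylor formula, for $\|d\|\le r$,

$$f(x+d)-f(x)\le\psi(d)-\lambda\|d\|^2/4,\qquad\|g(x+d)\|\le\|g+Ad\|+3\lambda r/2.\tag{14}$$

Let $\Pi_t$ be the projector used in $M_t$, and put $w_t=\Pi_td_t$ and $z_t=(A-M_t)d_t$. By (13),

$$A-M_t=\Pi_t(\hat H-B_k-\tau_tI)\Pi_t,\qquad z_t=\|w_t\|\Pi_tc-\tau_tw_t,$$

where $k$ and $c$ belong to iteration $t$ of the cycle, and $z_t=0$ if $w_t=0$. Thus, for $t\in J$,

$$\|z_t\|\le3\tau_t\|w_t\|/2,\qquad z_t^Td_t\le-\tau_t\|w_t\|^2/2,$$

so that

$$\psi(d_t)=\psi_t(d_t)+z_t^Td_t/2\le\psi_t(d_t)-\|z_t\|^2/(9\tau_t).\tag{15}$$

For $i<t$, Step 4 ensures that $\Pi_td_i=\Pi_tz_i=0$, whereas $\Pi_tz_t=z_t$. Hence, for $i<t$ in $J$,

$$z_t^Tz_i=z_t^Td_i=0,\qquad\psi_t(d_t)\le\psi_t(d_i)=\psi(d_i)\le\psi_i(d_i).\tag{16}$$

Let $t\in J$. We have $\psi(d_t)\le\psi_t(d_t)\le0$, and $d_t$ is not acceptable. By (11) and (14), it follows that $\|d_t\|<r$ and $\psi(d_t)>-\lambda r^2/4$. In particular, $M_td_t=-g$, which gives

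$$z_t=g+Ad_t,\qquad g^Td_t=2\psi_t(d_t)\le0.\tag{17}$$

Summing (15) over $J$ and using (16), we obtain

$$\sum_{t\in J}\|z_t\|^2\le9\lambda T^2\cdot\lambda r^2/4.$$

Let $d$ be the average formed at Step 6. Then $z=g+Ad$ is the average of the mutually orthogonal vectors $z_t$, $t\in J$. Since $|J|\ge T/2$, we get $\|z\|\le3\lambda r$. By (14),

$$\|g(x+d)\|\le9\lambda r/2<\eta/2,$$

and (10) holds.

Finally, for $i<t$ in $J$, (16), (17), and the symmetry of $A$ give

$$z_i^Td_t=z_t^Td_i+g^T(d_t-d_i)\le0.$$

Thus, $z_i^Td_t\le0$ for all $i,t\in J$, and $\psi(d)=(g^Td+z^Td)/2\le0$. Since $\lambda\ge\sigma_0\|d\|$, (14) implies (8). Therefore, $d$ is acceptable, a contradiction. □

We can now state the convergence properties. We write $r_k,\eta_k,h_k$ for the values used at iteration $k$.

**Proposition 2.3.** Suppose that Algorithm MS generates an infinite sequence $\{x_k\}$ with a limit point $\bar x$. Then:

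(i) $\{f(x_k)\}$ is nonincreasing and converges to $f(\bar x)$;

(ii) $\|x_{k+1}-x_k\|\to0$;

(iii) $g(\bar x)=0$.

**Proof.** Assertions (i) and (ii) follow from (8) and the continuity of $f$.

The sequence $\{r_k\}$ is nonincreasing, and each failure or accepted step satisfying (10) divides it by at least $\sqrt2$. If its limit $r_\infty$ were positive, these events would be finite in number. Infinitely many accepted steps would then satisfy (9), and each would reduce $f$ by at least $\sigma_0r_\infty^3/4$, contrary to (i). Hence, $r_k\to0$.

Suppose that $\|g\|\ge\gamma>0$ on a closed ball $\mathcal B$ centered at $\bar x$. Consider a cycle that starts at a large index $k$ with $x_k\in\mathcal B$. By (ii), the iterates and difference points of the current period lie within distance 1 of $\mathcal B$. The period contains at most $p$ calls of Algorithm HC. By Proposition 2.1, $H(x_{\bar k})$ and $B_k$ are therefore bounded independently of $k$.

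The step tried at Step 2 is then bounded away from zero, so by (ii) it is not accepted for large $k$. At Step 3, $M_1$ is a bounded matrix plus $\lambda(I+\Pi)$. Comparing $d_1$ with $-r_kg(x_k)/\|g(x_k)\|$, we obtain

$$f(x_k+d_1)-f(x_k)\le\psi_1(d_1)+O(r_k^2)\le-r_k\|g(x_k)\|+\lambda r_k^2+O(r_k^2).$$

Since $\lambda r_k\le\|g(x_k)\|/10$, the right-hand side is at most $-r_k\|g(x_k)\|/2$ for large $k$. By (11), $d_1$ is accepted, and

$$f(x_k)-f(x_{k+1})\ge\gamma\|x_{k+1}-x_k\|/2.\tag{18}$$

There are cycles starting at arbitrarily large $k$ for which $\|x_k-\bar x\|+2[f(x_k)-f(\bar x)]/\gamma$ is less than the radius of $\mathcal B$. By (18), the sequence never leaves $\mathcal B$ afterward. Then $\sigma$ is eventually constant and $\eta_k$ is bounded away from zero, which contradicts $r_k\to0$. □

**Proposition 2.4.** Suppose that Algorithm MS generates an infinite sequence with a limit point $x^*$ at which $H(x^*)$ is positive definite. Then (2) holds for all large $k$, and $x_k\to x^*$ Q-superlinearly. If $H$ is $\nu$-Hölder near $x^*$, then

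$$\|x_{(i+1)p}-x^*\|=O(\|x_{ip}-x^*\|^{1+\nu p}).$$

**Proof.** By Proposition 2.3, $x^*$ is stationary, and it is isolated among stationary points. If the sequence did not converge to $x^*$, its vanishing steps would produce a limit point in a small annulus around $x^*$ that contains no stationary point. Hence, $x_k\to x^*$.

Near $x^*$, the quantities $f(x)-f(x^*)$ and $\|g(x)\|^2$ are bounded by constant multiples of each other. By monotonicity, there are $C$ and $k_0$ such that $\|g(x_k)\|\le C\|g(x_i)\|$ for $k\ge i\ge k_0$. Since $0\ne g(x_k)\to0$, it follows that $\|g(x_k)\|\le C\eta_k$ for large $k$.

As $H(x_{\bar k})\to H(x^*)$, the step $d$ of Step 2 satisfies

$$\|g(x_k+d)\|=o(\|g(x_k)\|),\qquad f(x_k+d)-f(x_k)=-d^TH(x^*)d/2+o(\|d\|^2).$$

Thus, (8) and (10) hold, and eventually every cycle ends at Step 2. Both rates now follow from

$$\|x_{k+1}-x^*\|\le\|H(x_{\bar k})^{-1}\|\max_{y\in[x^*,x_k]}\|H(x_{\bar k})-H(y)\|\,\|x_k-x^*\|.\qquad\square$$

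## 3. Upper Bound on the Number of Evaluations

We now assume (3). Put $\theta=1/(1-2^{-\nu})$. The letter $C$ denotes constants that depend only on $\nu$ and $q$. By (3), a difference quotient with step $h$ differs from the corresponding Hessian–vector product by at most $Lh^\nu$.

We first bound the total error attributed to one level. The exponent in this bound is the source of the threshold $\nu q=1$.

**Proposition 3.1.** Assume (3). Let $N\ge1$ and $\ell=\sum_{k<N}\|x_{k+1}-x_k\|$. Let $S_j$ be the sum of $\|c\|$ over the calls of Algorithm HC of depth $j$ made at iterations $k<N$. Then

$$S_j\le2j^2L\left[2^{b\,l_j}N^{1-\nu}\ell^\nu+10\theta(r_0/p)^\nu\right].\tag{19}$$

**Proof.** Put $l=l_j$, and divide the iterations into blocks on which $k(l)$ is constant. In a block, $X_l$ is fixed, $G_l$ starts from zero, and there are at most $2^l$ calls of depth $j$. Apply (7) to these calls in succession, with $i=2^l,2^l-1,\ldots$ and $\zeta=2Lh_k^\nu$. Summing over the calls and the blocks gives

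$$S_j/(2j^2)\le\sum_{\rm blocks}\|X_l\|_{(2^l)}+10L\sum_kh_k^\nu.$$

The last sum is at most $\theta(r_0/p)^\nu$.

If $X_l\ne0$ in a block starting at index $a$, then $k(l+1)=a-2^l$ in that block, and

$$\|X_l\|_{(2^l)}\le2^{l(1-1/q)}\|X_l\|_q\le2^{l(1-1/q)}L\|x_a-x_{a-2^l}\|^\nu.$$

The corresponding intervals $[a-2^l,a)$ are disjoint and contained in $[0,N)$. There are thus at most $N/2^l$ of them, and the displacements add up to at most $\ell$. By the Hölder inequality,

$$\sum_{\rm blocks}\|X_l\|_{(2^l)}\le2^{l(1-1/q)}L(N/2^l)^{1-\nu}\ell^\nu=2^{bl}LN^{1-\nu}\ell^\nu.\qquad\square$$

The following is the main result. We denote by $n_f,n_g,n_h$ the numbers of function, gradient, and Hessian evaluations.

**Proposition 3.2.** Assume (3), and let $\epsilon>0$ satisfy

$$\epsilon<\|g(x_0)\|,\qquad\epsilon^2\|g(x_0)\|\le\sigma_0\Delta^2.\tag{20}$$

Then Algorithm MS produces a point $x_N$ with $\|g(x_N)\|\le\epsilon$, using $n_h=\lceil N/p\rceil$ Hessians, and

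$$N+n_f+n_g\le C\varphi(p)\left(Q+\Delta\sigma_0^{1/2}\epsilon^{-3/2}\right).\tag{21}$$

The constant $C$ depends only on $\nu$ and $q$.

**Proof.** Let $N$ be any index such that iteration $N-1$ ends an uninterrupted cycle and $\|g(x_k)\|>\epsilon$ for all $k<N$. Uninterrupted cycles end at least once in each period, and the first point with $\|g\|\le\epsilon$ is produced by such a cycle. It therefore suffices to prove (21) for every such $N$. Only iterations $k<N$ are considered below, so that $\eta>\epsilon$.

*Bound on $\sigma$.* The left-hand side of (12) is at most $(1+4\theta)Lr^\nu\le5\theta Lr^\nu$. By Proposition 2.2, a failure requires $\sigma<10\theta Lr^{\nu-1}$, and hence

$$\sigma^{(1+\nu)/2}<32\theta L\epsilon^{-(1-\nu)/2}.$$

Thus, $\sigma$ never exceeds

$$\bar\sigma=\max\{\sigma_0,\ 2(32\theta L)^{2/(1+\nu)}\epsilon^{-(1-\nu)/(1+\nu)}\}.$$

Put $Q_0=\Delta\sigma_0^{1/2}\epsilon^{-3/2}$ and $\bar Q=\Delta\bar\sigma^{1/2}\epsilon^{-3/2}$. From (20) and the definition of $\bar\sigma$,

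$$1<(\|g(x_0)\|/\epsilon)^{1/2}\le Q_0\le\bar Q\le C(Q+Q_0),\qquad L(\Delta/\epsilon)^\nu\le(\bar\sigma\epsilon)^{1/2}\bar Q^\nu.\tag{22}$$

*Sums over the cycles.* We claim that

$$\sum_{\rm cycles}1\le C\bar Q,\qquad\sum_{\rm cycles}\lambda^{-1/2}\le C\bar Q(\bar\sigma\epsilon)^{-1/4}.\tag{23}$$

Recall that $\lambda=(\sigma\eta/10)^{1/2}$. There are four kinds of cycles.

(a) A successful cycle whose step satisfies (9) reduces $f$ by some $\delta\ge\epsilon^{3/2}\sigma^{-1/2}/127$. For this cycle,
$$1\le C\delta\bar\sigma^{1/2}\epsilon^{-3/2},\qquad\lambda^{-1/2}\le C\delta\bar\sigma^{1/4}\epsilon^{-7/4}.$$
The reductions $\delta$ add up to at most $\Delta$.

(b) Every other successful cycle at least halves $\eta$. The number of these cycles is at most $1+\log_2(\|g(x_0)\|/\epsilon)\le2Q_0$.

(c) A failed cycle doubles $\sigma$. The number of these cycles is at most $\log_2(\bar\sigma/\sigma_0)\le2(\bar\sigma/\sigma_0)^{1/2}\le2\bar Q$.

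(d) An interrupted cycle is followed at once by an uninterrupted one with the same $\lambda$. These cycles at most double both sums.

In cases (b) and (c), a geometric series bounds the sum of $\lambda^{-1/2}$ by

$$C(\sigma_0\epsilon)^{-1/4}\le CQ_0(\sigma_0\epsilon)^{-1/4}\le C\bar Q(\bar\sigma\epsilon)^{-1/4}.$$

This proves (23).

*Length of the path.* Using (9) in case (a), and (8) with the Hölder inequality in case (b), we obtain

$$\ell\le40\Delta/\epsilon+(2Q_0)^{2/3}(4\Delta/\sigma_0)^{1/3}\le43\Delta/\epsilon.$$

Also, $r_0\le\Delta/\epsilon$ by (20). Hence, (19) and (22) give

$$S_j\le Cj^2\gamma_j(\bar\sigma\epsilon)^{1/2}\bar Q^\nu N^{1-\nu},\qquad\gamma_j=2^{b\,l_j}+p^{-\nu}.\tag{24}$$

*Number of corrections.* Let $N_j$ be the number of calls of depth $j$. If a cycle contains $i$ of them, they occur at distinct values of $t$, each with $\|c\|>\lambda t^2/2$. They therefore contribute at least $\lambda i^3/6$ to $S_j$. By the Hölder inequality, (23), and (24),

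$$N_j\le(6S_j)^{1/3}\Big(\sum_{\rm cycles}\lambda^{-1/2}\Big)^{2/3}\le Cj^{2/3}\gamma_j^{1/3}\bar Q^{(2+\nu)/3}N^{(1-\nu)/3}.$$

By Step 5, a cycle of $T$ iterations contains at least $(T-1)/2$ calls. Thus, $N\le C\bar Q+2\sum_jN_j$. Put

$$W=N+\sum_{j=1}^m jN_j,\qquad\Gamma=\sum_{j=1}^mj^{5/3}\gamma_j^{1/3}.$$

Then $W\le C\bar Q+C\Gamma\bar Q^{(2+\nu)/3}W^{(1-\nu)/3}$, which implies

$$W\le C(1+\Gamma^{3/(2+\nu)})\bar Q.\tag{25}$$

By the ordering of the levels, $\min\{l_j,m-1-l_j\}\ge j/2-1$. Moreover, $p\ge2^{m-1}\ge2^{j-1}$. With $b_+=\max\{b,0\}$, we get

$$\gamma_j\le2p^{b_+}(2^{-|b|j/2}+2^{-\nu j}).$$

Hence, $\Gamma\le Cp^{b_+/3}$ if $b\ne0$, and $\Gamma\le Cm^{8/3}$ if $b=0$. In both cases, (25) gives $W\le C\varphi(p)\bar Q$.

Outside Algorithm HC, an iteration uses at most three new function values and five new gradients. Therefore, $n_f+n_g\le2+8W$, and (21) follows from (22). □

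If $\nu q<1$, the right-hand side of (21) does not depend on $p$. Taking $p$ larger than this bound, we obtain the complexity order of the regularized Newton method with a single Hessian evaluation.

## 4. Lower Bound for Deterministic Methods

A deterministic method chooses each evaluation of $f$, $g$, or $H$, and its final output, as a function of the preceding answers. We define its cost as $n_f+n_g+p\,n_h$. For Algorithm MS, this exceeds the left-hand side of (21) by at most $p$.

We use the chain and resisting-oracle technique of Carmon et al. (Ref. 17), where quadratic chains are also combined with nonconvex terms; see Ref. 18 for sharp first-order bounds. A hierarchy of gates of increasing width, which confines each Hessian evaluation to one group of tasks, was used by Wu et al. (Ref. 8) for $\nu=1$, $q=\infty$. The construction below controls all Schatten norms and all Hölder exponents. Its notation is local to this section, and $C$ now denotes absolute constants.

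Fix a nondecreasing $C^\infty$ function $\chi$ that vanishes on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$. Put

$$\alpha(t)=1-\chi(t/2),\qquad\beta(t)=\chi(t-2),\qquad\rho=8+8\max\chi'.$$

The gates $\alpha$ and $\beta$ have disjoint supports, $\alpha=1$ on $(-\infty,1]$, and $\beta=1$ on $[3,\infty)$. For $1\le a\le a'$, let

$$R_{a,a'}(z)=\int_{-\infty}^z\chi(|t|/a)\,\alpha(|t|/a')\,dt.$$

This function is nondecreasing, takes values in $[0,4a']$, is constant near zero, and has slope 1 for $a\le|z|\le a'$. Its $i$th derivative is bounded by $Ca^{1-i}$, $i=1,2,3$. We define $R_{0,a'}$ by omitting the factor $\chi$; it has slope 1 on $[-a',a']$.

Take integers $T\ge2$ and $S\ge\kappa\ge1$. Put $K=2^\kappa$, $M=2^S$, and

$$a_s=2^{2s/3}\quad(s\le\kappa),\qquad a_s=K2^{2(s-\kappa)/3}\quad(s>\kappa).$$

Consider the complete binary tree with $M$ leaves, which have height 0. Add a node $*$ of height $S+1$, whose left child is the root. Each leaf $u$ carries a variable $y_u\in R^T$. Each other node $v$, of height $s$, carries a scalar variable $z_v$, and we write $a_v=a_s$. For $u\ne*$, let $u^+$ be the lowest ancestor that has $u$ in its left subtree.

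The $n_0=M(T+1)$ scalar variables are numbered from left to right. Thus, the components of $y_u$ are followed by $z_{u^+}$, and $z_*$ comes last.

Let $\delta_0=28\rho+8$ and $\delta_s=2\delta_{s-1}+16a_{s+1}$. For a leaf $u$, define

$$F_u=-7R_{0,\rho}(y_{u,1})-\chi(y_{u,T})R_{0,2}(z_{u^+}).$$

For a node $v$ of height $s\in[1,S]$, with left child $v'$ and right child $v''$, define

$$F_v=\alpha(z_v/a_s)(F_{v'}+\delta_{s-1})-\delta_{s-1}+\beta(z_v/a_s)F_{v''}-R_{a_s,3a_s}(z_v)-R_{a_s,a_{s+1}}(z_{v^+}).\tag{26}$$

Next, let $\mu_1=\mu_T=1$ and $\mu_i=T^{-1/2}$ for $1<i<T$. For $y\in R^T$, put

$$W(y)=9T\sum_{i<T}(y_{i+1}/\mu_{i+1}-y_i/\mu_i)^2\le36T^2\|y\|^2.$$

For a node $v$ of height $\kappa$, let $W_v$ be the sum of $W(y_u)$ over its $K$ leaves, and define

$$G_v=\frac{K^2T^2}2\int_0^{W_v/(K^2T^2)}\alpha(t)\,dt.$$

For heights $s\in(\kappa,S]$, define $G_v=\alpha(z_v/a_s)G_{v'}+\beta(z_v/a_s)G_{v''}$. Let $F$ and $G$ be the functions of the root, let $y$ collect all the vectors $y_u$, and set

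$$f_0=\|y\|^2/2+\sum_vz_v^2/(8a_v)+F+G.\tag{27}$$

**Proposition 4.1.** There is an absolute constant $C_0\ge1$ such that, if $K\ge C_0T^2$, then:

(i) $f_0(0)-\inf f_0\le C_0M$;

(ii) $\nabla^2(F+G)$ is $\nu$-Hölder in $\|\cdot\|_q$, with constant $C_0[1+T^2(KT)^{1/q}K^{-\nu}]$;

(iii) $\|\nabla f_0\|>1/8$ at every point with $z_*=0$;

(iv) at a point whose variables of index greater than $j$ vanish, $\nabla(F+G)$ is supported on the first $j+1$ indices, and $\nabla^2(F+G)$ on the first $j+K(T+1)$ rows and columns.

**Proof.** (i) By induction, $-\delta_s\le F_v\le0$ at height $s$. Since $\sum_sa_s2^{-s}\le C$, we have $\delta_s\le C2^s$. The other terms of (27) are nonnegative and vanish at the origin.

(ii) For a smooth function $\phi$, let $[\phi]_0,[\phi]_1,[\phi]_2$ be the suprema of $|\phi|$, $\|\nabla\phi\|$, $\|\nabla^2\phi\|_q$. Let $[\phi]_3$ be the supremum of the $q$-norm of the derivative of $\nabla^2\phi$ along unit vectors. Since $\|ww'^T\|_q=\|w\|\|w'\|$, the Leibniz rule gives

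$$[\phi\phi']_i\le\sum_{j\le i}\binom ij[\phi]_j[\phi']_{i-j}$$

for any two smooth functions $\phi,\phi'$.

Put $e_0(s)=\delta_s$. For $i=1,2,3$, let $e_i(s)$ be the largest $[F_v]_i$ at height $s$; clearly, $e_i(0)\le C$. Near any point, one of the two gates in (26) vanishes identically. Hence,

$$e_i(s)\le e_i(s-1)+C\sum_{j<i}e_j(s-1)a_s^{j-i}+Ca_s^{1-i}.$$

Since $a_s\ge2^{2s/3}$, we obtain successively $e_1(s)\le C2^{s/3}$, $e_2(s)\le C$, and $e_3(s)\le C$.

At height $\kappa$, $G_v$ depends on $KT$ variables. It has the form $K^2T^2\Psi(\|Ay/K\|^2)$, where $\|A\|\le6$ and $\Psi$ is a fixed smooth function, constant on $[2,\infty)$. Thus,

$$\max_{0\le i\le3}K^{i-2}[G_v]_i\le CT^2(KT)^{1/q}.$$

In passing to height $s>\kappa$, the bound on the left-hand side grows by at most a factor $1+CK/a_s$. The product of these factors is bounded, so the same estimate holds for $G$. Assertion (ii) follows because the $\nu$-Hölder constant of $\nabla^2\phi$ is at most $(2[\phi]_2)^{1-\nu}[\phi]_3^\nu$.

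(iii) Let $\omega_u\in[0,1]$ be the product of the gates on the path from the root to $u$. At most one node of each height has nonzero weight. The function $F$ depends on $y_u$ only through $\omega_uF_u$, and $G=\sum_v\omega_vG_v$, the sum being over the nodes of height $\kappa$.

By induction, every term obtained by differentiating (26) with respect to a variable $z_w$ is nonpositive. Therefore,

$$\partial F/\partial z_w\le\omega_u\,\partial F_u/\partial z_w\le0\qquad\text{for every node }u\ne *.\tag{28}$$

Consider a point with $\|\nabla f_0\|\le1/8$. Since $y^T\nabla_yG\ge0$ and $\|\nabla_yF\|\le\rho-1$, we have $\|y\|\le\rho$. If $C_0$ is large, then $W_v\le36T^2\rho^2<K^2T^2$ at height $\kappa$, so that $G_v=W_v/2$ near the point.

Only the variables $z_w$ of height greater than $\kappa$ occur in $G$, and for these $a_w\ge K$. Hence, $|\partial G/\partial z_w|\le CT^2/K\le1/16$ for large $C_0$. It follows that

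$$\partial F/\partial z_w+z_w/(4a_w)\ge-3/16.$$

Together with (28), this gives, for every $w$,

$$z_w>-a_w,\qquad\text{and}\qquad\partial F/\partial z_w>-1\ \text{ if }z_w\le3a_w.\tag{29}$$

We prove by induction on the height $s$ of $u$ that

$$\omega_u=1\quad\text{implies}\quad|z_{u^+}|>a_{s+1}.\tag{30}$$

Let $u$ be a leaf with $\omega_u=1$. Then

$$\nabla_{y_u}f_0=y_u+\nabla W(y_u)/2-(7,0,\ldots,0,\Phi-7)^T$$

for some $\Phi\ge7$. Taking the inner product with $y_u$ gives

$$\|y_u\|^2+W(y_u)\le(\Phi+1/8)\|y_u\|,$$

so that $W(y_u)\le(\Phi+1/8)^2/4$. By the Cauchy–Schwarz inequality, the numbers $\xi_i=y_{u,i}/\mu_i$ differ from one another by at most $(\Phi+1/8)/6$.

The vector $\mu$ is orthogonal to $\nabla W$, and $\|\mu\|^2\le3$. Taking the inner product with $\mu$ gives $\sum_i\mu_i^2\xi_i\ge\Phi-1/4$. Hence,

$$y_{u,T}=\xi_T\ge(\Phi-1/4)/3-(\Phi+1/8)/6>1.$$

If $|z_{u^+}|\le a_1<2$, then $\partial F_u/\partial z_{u^+}=-1$, contrary to (28)–(29). This proves (30) for leaves.

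Now let $v$ have height $s\ge1$ and weight 1. If $|z_v|\le a_s$, then $\omega_{v'}=1$ and $(v')^+=v$, which contradicts the induction hypothesis. Thus, $z_v>a_s$ by (29). The term $R_{a_s,3a_s}(z_v)$ and (28)–(29) then force $z_v>3a_s$, so that $\omega_{v''}=1$. Since $(v'')^+=v^+$, the induction hypothesis gives $|z_{v^+}|>a_s$. The last term of (26) and (28)–(29) exclude $|z_{v^+}|\le a_{s+1}$, because $a_{s+1}\le a_{v^+}$.

This proves (30). At the root, it gives $z_*\ne0$.

(iv) A variable $z_w$ of index at least $j+2$ vanishes together with its predecessor $y_{u,T}$. Near the point, $F+G$ does not depend on $z_w$: the factor $\chi(y_{u,T})$ vanishes there, and all the other functions through which $z_w$ enters are constant near zero.

If the first variable of the subtree of a node has index at least $j+2$, the preceding variable vanishes. That variable belongs to an ancestor having the node in its right subtree. Hence, the weight of the node vanishes near the point.

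It follows that, locally, $F$ depends only on the first $j+1$ variables, and $G$ only on the first $j+K(T+1)$. Finally, $W$ couples only consecutive variables, so that $\nabla G$ is supported on the first $j+1$ indices. □

**Proposition 4.2.** There are absolute constants $c_1>0$ and $C_1\ge8$ with the following property. Let $\nu\in(0,1]$, $q\in[1,\infty]$, $p\ge1$, and $L,\Delta,\epsilon>0$ satisfy $Q\ge C_1p$. Then there is a dimension $n$ such that every deterministic method needs a cost

$$n_f+n_g+p\,n_h\ge c_1\,p^{\max\{b,0\}/(2+\nu)}\,Q$$

to output a point with $\|g\|\le\epsilon$, for some $f\in C^\infty(R^n)$ satisfying (3) with $x_0=0$.

**Proof.** The cost increases with $p$, so we may assume that $p=1$ when $b\le0$. Take $T=1+\lceil p^{b/(2+\nu)}\rceil$, and let $K$ be the least power of 2 with $KT\ge27C_0p$. Since $b/(2+\nu)\le1/3$, we have $T^3\le27p$. Therefore,

$$K\ge C_0T^2,\qquad K(T+1)\le Cp,\qquad T^2(KT)^{1/q}K^{-\nu}=T^{2+\nu}(KT)^{-b}\le C.$$

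The Hölder constant in Proposition 4.1(ii) is thus at most an absolute constant $C_2\ge1$.

Put $\varrho=(8C_2\epsilon/L)^{1/(1+\nu)}$, and let $M$ be the largest power of 2 with $8\epsilon\varrho C_0M\le\Delta$. If $C_1$ is large enough, then $M\ge Q/C\ge K$.

Let $R^n$ be the orthogonal sum of $S+2$ spaces, each of dimension $2n_0$, with components $x^{(0)},\ldots,x^{(S+1)}$. Let $V$ have $n_0$ orthonormal columns, one for each variable of $f_0$. The columns for $y$ lie in space 0, and the column for a variable $z_v$ of height $s$ lies in space $s$. Define

$$f_V(x)=\|x^{(0)}\|^2/2+\sum_{s\ge1}\|x^{(s)}\|^2/(8a_s)+(F+G)(V^Tx),\qquad f(x)=8\epsilon\varrho f_V(x/\varrho).$$

We have $f_V(x)\ge f_0(V^Tx)$, with equality at the origin. By Proposition 4.1(i)–(ii), $f$ satisfies (3). Since $V^T\nabla f_V(x)=\nabla f_0(V^Tx)$, assertion (iii) gives $\|g(x)\|>\epsilon$ whenever $x$ is orthogonal to the last column of $V$.

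We fix the columns in order while the method runs. When it requests a function value or a gradient, we fix one more column. When it requests a Hessian, we fix $K(T+1)$ more. Each new column is chosen in its prescribed space, orthogonal to the earlier columns and to all points requested so far, including the current one. By Proposition 4.1(iv), each answer depends only on the columns already fixed.

We end this process when the method stops, or just before a request would fix the last column. The remaining columns are chosen in the same way, and also orthogonal to the output, if there is one. Each choice is subject to fewer than $2n_0$ linear conditions, and hence is possible.

For the resulting function, a correct output requires

$$n_f+n_g+K(T+1)n_h\ge n_0=M(T+1).$$

The assertion follows from $K(T+1)\le Cp$, $M\ge Q/C$, and $T\ge p^{b/(2+\nu)}$. □

The two bounds can now be compared on the whole class (3), with no restriction on the initial gradient.

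**Proposition 4.3.** Let $Q\ge C_1p$. Consider the least worst-case cost at which a deterministic method, given $\nu,q,L,\Delta,\epsilon,p$, finds a point with $\|g\|\le\epsilon$ for all functions satisfying (3), in all dimensions. Up to factors depending only on $\nu$ and $q$, this cost equals $\varphi(p)Q$ if $\nu q\ne1$, and lies between $Q$ and $\varphi(p)Q$ if $\nu q=1$.

**Proof.** The lower bounds are given by Proposition 4.2. For the upper bound, first take one regularized Newton step $d$, a global minimizer of

$$g(x_0)^Td+d^TH(x_0)d/2+L\|d\|^{2+\nu}.$$

The minimum is nonpositive, and the gradient of this model vanishes at $d$. By (3),

$$f(x_0+d)\le f(x_0)-L\|d\|^{2+\nu}/2,\qquad\|g(x_0+d)\|\le4L\|d\|^{1+\nu}.$$

Hence, $\|g(x_0+d)\|\le8\epsilon Q^{(1+\nu)/(2+\nu)}\le\epsilon Q^2$.

If this gradient norm exceeds $\epsilon$, start Algorithm MS from $x_0+d$ with

$$\sigma_0=L^{2/(1+\nu)}\epsilon^{-(1-\nu)/(1+\nu)}.$$

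Then $\Delta\sigma_0^{1/2}\epsilon^{-3/2}=Q$, and (20) holds. By Proposition 3.2 and $p\le Q$, the total cost is $O(\varphi(p)Q)$. □

## 5. Conclusions

The Shamanskii method can be stabilized so that it keeps its global and local convergence properties and also attains the best deterministic order of evaluation complexity under (3), whenever $\nu q\ne1$. Periodic evaluation costs a power of $p$ when $\nu q>1$, and only a constant factor when $\nu q<1$.

A polylogarithmic gap remains at $\nu q=1$, and the lower bound does not cover randomized methods or a fixed dimension. The analysis assumes exact arithmetic and counts evaluations only; the work of solving a trust region subproblem at each iteration is not included. An implementation would also have to safeguard the small difference steps, or replace the quotients by exact Hessian–vector products. No numerical experiments have been performed.
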